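# Sharp Risk-Aversion Conditions for Convergence of Randomized Interference Pricing in Single-Antenna Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider power control by interference pricing, in which one randomly chosen transmitter at a time plays a best response to current prices. Shi, Berry and Honig established convergence when every utility has relative risk aversion in $[0,2]$. For single-antenna networks with one or several channels, we determine all intervals $[a,b]$ that can replace $[0,2]$. Starting from positive powers, the unmodified algorithm almost surely approaches the stationary points of every such network if and only if $b\le2$, or $a\ge1$ and $b\le a+2$. In the second case it converges to the global optimum, geometrically in mean square. This covers $\alpha$-fair utilities of the signal-to-interference-plus-noise ratio (SINR) with any common $\alpha\ge1$. For every other interval we construct a network on which the algorithm fails under all update orders. The total utility is guaranteed to be monotone if and only if $b\le\max\{2,a+1\}$. An example shows that the larger range does not carry over to beamforming.**

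## I. Introduction

Interference pricing lets wireless links coordinate their powers by exchanging one number per receiver and channel. Each receiver reports how much utility it loses per unit of interference, and each transmitter weighs its own utility against the resulting charges. The method has no step size to tune. Whether it converges depends on the curvature of the utilities, measured by the coefficient of relative risk aversion.

Huang, Berry and Honig [2] used supermodularity to prove convergence of asynchronous pricing for coefficients in $[1,2]$. The closest work to ours is that of Shi, Berry and Honig [1], who obtained the range $[0,2]$ when users update one at a time with current prices. In that range each utility is convex in the interference, so every update maximizes a lower bound on the total utility. The same condition is used for multi-cell beamforming in [3], and a general theory of such lower-bound methods is given in [4].

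To our knowledge, existing guarantees for coefficients above $2$ concern different algorithms. Scutari et al. [5] allow general smooth utilities and simultaneous updates, using a diminishing step size, or a step size and proximal term chosen from a Lipschitz constant. Karamad, Adve and Chow [6] prove local convergence of a damped fixed-point iteration. For weighted sum rate, Khan [7] recently found the tightest lower bound that is linear in the interference; the resulting update is no longer the best response.

Here we keep the algorithm of [1] unchanged and find exactly the intervals of risk aversion on which it converges in all single-antenna networks. The maximal intervals are

$$[0,2]\qquad\text{and}\qquad[a,a+2],\quad a\ge1 .$$

In particular, no absolute upper bound on risk aversion is needed. This matters for fairness, since the $\alpha$-fair utility has coefficient $\alpha$ and approaches the max-min criterion as $\alpha\to\infty$. On the new intervals the priced objective need not be a lower bound, and an update can reduce the total utility, so a different argument is required.

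Section II gives the results for single-antenna networks. Section III treats multiple-input single-output (MISO) links, Section IV treats deterministic update orders, and Section V concludes. The longer proofs are in the appendices.

## II. Single Antenna Networks

### A. System Model

There are finitely many transmitter/receiver pairs. User $i$ has power $p_i\in[0,P_i]$, where $P_i>0$, and SINR

$$\gamma_i=\frac{h_{ii}p_i}{N_i},\qquad N_i=n_0+\sum_{j\ne i}h_{ji}p_j,$$

where $n_0>0$, $h_{ii}>0$ and $h_{ji}\ge0$. Its utility $u_i$ is twice continuously differentiable on $(0,\infty)$, with $u_i'>0$. The goal is to maximize $U(\mathbf p)=\sum_iu_i(\gamma_i)$.

For $0\le a\le b<\infty$, a network has *type* $[a,b]$ if

$$K_i(\gamma):=-\frac{\gamma u_i''(\gamma)}{u_i'(\gamma)}\in[a,b]\qquad\text{for all }i\text{ and }0<\gamma\le h_{ii}P_i/n_0 .$$

### B. Distributed Interference Pricing

The price announced by receiver $j$ is $\pi_j=\gamma_ju_j'(\gamma_j)/N_j$. The *distributed pricing* (DP) algorithm of [1] runs as follows.

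1) Start from a feasible profile $\mathbf p(0)$ with positive entries.
2) All receivers announce their current prices.
3) A random user $i$ replaces its power by a solution of
$$\max_{0\le q\le P_i}\ u_i(h_{ii}q/N_i)-q\sum_{j\ne i}h_{ij}\pi_j .$$
4) Return to step 2).

We assume that, conditionally on the past, each user is selected with probability at least some fixed $\rho>0$. Our main convergence result is the following.

**Proposition 1:** Let the network have type $[a,b]$ with $a\ge1$ and $b\le a+2$. Then $U$ has a unique maximizer $\mathbf p^*$, and the DP algorithm satisfies

$$\mathbb E\|\mathbf p(t)-\mathbf p^*\|^2\le C\vartheta^t$$

for constants $C<\infty$ and $\vartheta<1$ that depend on the network, $\mathbf p(0)$ and $\rho$. Almost surely, $\mathbf p(t)\to\mathbf p^*$ and only finitely many updates decrease $U$.

For example, the weighted $\alpha$-fair utilities $u_i'(\gamma)=w_i\gamma^{-\alpha}$ have type $[\alpha,\alpha]$. Proposition 1 covers every $\alpha\ge1$, whereas [1] requires $\alpha\le2$. An $\alpha$-fair function of the rate $r=\log(1+\gamma)$ has coefficient $(1-e^{-r})(1+\alpha/r)$. Since $r/(1+r)\le1-e^{-r}\le2r/(2+r)$, this lies in $[1,3]$ for $1\le\alpha\le3$. These utilities are therefore covered too, although they violate the condition of [1] when $\alpha>2$.

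Call the algorithm *convergent on* $[a,b]$ if, for every network of that type and every positive start, almost surely all accumulation points satisfy the Karush-Kuhn-Tucker (KKT) conditions. Call it *monotone on* $[a,b]$ if no update in such a network can decrease $U$.

**Proposition 2:**

(i) The DP algorithm is convergent on $[a,b]$ if and only if
$$b\le2,\qquad\text{or}\qquad a\ge1\ \text{ and }\ b\le a+2 .$$
Otherwise there are a network of type $[a,b]$ and a positive start such that, under every update order, no accumulation point is a KKT point.

(ii) It is monotone on $[a,b]$ if and only if $b\le\max\{2,a+1\}$.

Sufficiency of $b\le2$ is due to [1, Proposition 1 and Lemma 1], and we take it from there. The other positive statements are proved in Appendix A, and the negative ones in Appendix B. Note that the interval $[1,2]$ can be enlarged to $[0,2]$ or to $[1,3]$, but not to $[1-\epsilon,2+\epsilon]$ for any $\epsilon>0$.

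The following lemma takes the place of monotonicity in the proof of Proposition 1. Let $T_i\mathbf p$ denote the profile obtained from $\mathbf p$ when user $i$ updates.

**Lemma 1:** Under the assumptions of Proposition 1, for each user $i$ and positive feasible $\mathbf p$, every accumulation point of $(T_i^n\mathbf p)_{n\ge0}$ is a fixed point of $T_i$.

Lemma 1 implies that some finite sequence of updates leads from any profile into a given neighborhood of $\mathbf p^*$. Random selection eventually produces such a sequence, as in the theory of weakly acyclic games [8]. Near $\mathbf p^*$ an update overshoots the best step by a factor less than two. As in successive over-relaxation, it then increases the objective. We also use the known concavity of $U$ in the logarithms of the powers when $a\ge1$ [2], [9].

### C. Generalization to Multi-channel Networks

Suppose there are $M$ parallel channels, with gains $h_{ij}^m$, powers $p_i^m$ and budgets $\sum_mp_i^m\le P_i$. The objective is $U=\sum_{i,m}u_i^m(\gamma_i^m)$, and type $[a,b]$ now refers to every $u_i^m$. In the multi-channel (MDP) algorithm of [1], each receiver announces a price $\pi_j^m$ for each channel. The selected user maximizes

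$$\sum_m\Big[u_i^m(h_{ii}^mq^m/N_i^m)-q^m\sum_{j\ne i}h_{ij}^m\pi_j^m\Big]$$

subject to its budget.

**Proposition 3:** For every $M$, Propositions 1 and 2 and Lemma 1 hold for the MDP algorithm.

The case $b\le2$ is again from [1, Proposition 2]. Appendix A is written for general $M$. The counterexamples extend by copying them onto $M$ identical channels and multiplying the budgets by $M$, since the unique best response is then the same on all channels.

## III. MISO Networks

In a MISO network, user $i$ chooses a beam $\mathbf v_i$ with $\|\mathbf v_i\|^2\le P_i$, and $|\mathbf v_i^\dagger\mathbf h_{ij}|^2$ replaces $h_{ij}p_i$ throughout. The range $[0,2]$ applies here as well [1], and simulations in [1] show oscillations for coefficients $3$ and $4$. By Proposition 1, such persistent oscillations cannot occur with single antennas and random selection. With two antennas they can be exhibited exactly.

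**Proposition 4:** For every $\alpha>5/2$ there are a three-user network, with two antennas per transmitter and $u_i'(\gamma)=\gamma^{-\alpha}$, and a start from which pricing alternates, up to phases, between two profiles that are not KKT points.

*Proof:* Users 2 and 3 cause no interference. They use full-power matched beams, with a common received signal power $S$. Let $P_1>2$, $\mathbf h_{11}=(1,0)^T$, $\mathbf h_{12}=(-2,1)^T$ and $\mathbf h_{13}=(2,1)^T$. Since $9^{\alpha-2}>3$, some $n_0>0$ satisfies $\big(\frac{n_0+9}{n_0+1}\big)^{\alpha-2}=3$.

At $\mathbf v_1=(1,1)^T$, the prices $\pi_j=S^{1-\alpha}N_j^{\alpha-2}$ satisfy $\pi_3=3\pi_2$. A beam $s(1,\tau)^T$ therefore costs

$$\pi_2|s|^2\big(|\tau-2|^2+3|\tau+2|^2\big)=\pi_2|s|^2\big(4|\tau+1|^2+12\big).$$

Choose $S$ so that $12\pi_2=n_0^{\alpha-1}$. The best response then has $\tau=-1$ and $|s|=1$. By symmetry, the next update of user 1 restores $\tau=1$. At both beams the power constraint is slack and the derivative of $U$ in $\tau$ is nonzero. ∎

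The update of $\tau$ is a reweighted least-squares step with exponent $2(\alpha-1)$. The example reflects the classical instability of that method for exponents above $3$ [10].

## IV. Variations on the Update Rule

In the monotone part of the new range, the order of the updates need not be random.

**Proposition 5:** Let the network have type $[a,b]$ with $a\ge1$ and $b\le a+1$. Under any sequential order in which every user updates infinitely often, the DP and MDP algorithms converge to $\mathbf p^*$ with non-decreasing total utility.

The proof is at the end of Appendix A.

## V. Conclusions

For single-antenna networks with random sequential updates and current prices, we have found all intervals of risk aversion that guarantee convergence of interference pricing, and all that guarantee monotonicity. When risk aversion is at least one, only its spread matters.

We have not determined whether every deterministic order that selects each user infinitely often converges when $a\ge1$ and $a+1<b\le a+2$. The exact range for MISO networks, and the dependence of the convergence rate on the network size, are also not settled here.

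## Appendix A: Convergence

Throughout, $a>0$, $x_+=\max\{x,0\}$, and $C$ denotes a positive constant that may change from line to line.

Fix a user $i$ and the powers of the others. As functions of $t=p_i^m$, define the marginal utility and marginal cost

$$g^m(t)=\frac{h_{ii}^m}{N_i^m}\,u_i^{m\prime}\Big(\frac{h_{ii}^mt}{N_i^m}\Big),\qquad c^m(t)=\sum_{j\ne i}h_{ij}^m\pi_j^m .$$

Then $\partial U/\partial p_i^m=g^m-c^m$. We drop indices when they are clear. Choose $\sigma\in(0,1)$ that bounds all the ratios $h_{ij}^mP_i/(n_0+h_{ij}^mP_i)$. We have

$$\frac{d\log g}{d\log t}=-K_i,\qquad\frac{d\log\pi_j}{d\log t}=(K_j-2)\frac{h_{ij}t}{N_j}.$$

Hence, for $0<t\le t'\le P_i$,

$$g(t)\ge(t'/t)^ag(t'),\qquad(t'/t)^{-\sigma(2-a)_+}c(t)\le c(t')\le(t'/t)^{\sigma(b-2)_+}c(t).\tag{1}$$

In particular, $g$ is strictly decreasing and unbounded near $0$. The response $(q^m)$ to current powers $(p^m)$ is therefore unique and positive. It is characterized by feasibility and

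$$g^m(q^m)=c^m(p^m)+\lambda,\qquad\lambda\ge0,\qquad\lambda\Big(P_i-\sum_mq^m\Big)=0.\tag{2}$$

A positive profile is a KKT point exactly when every $T_i$ fixes it. Write $\lambda_i(\mathbf p)$ for the multiplier in (2), $s_i(\mathbf p)=P_i-\sum_mp_i^m$ for the unused budget, and $\mathbf d_i(\mathbf p)=(\log(q^m/p^m))_m$ for the logarithmic step.

**Lemma 2:** Every finite set of positive feasible profiles lies in a compact set $\Omega$ of positive feasible profiles that is convex in $\log\mathbf p$ and that each $T_i$ maps continuously into itself.

*Proof:* Let $v_j^m(t)=u_j^{m\prime}(h_{jj}^mt/n_0)$ and $V(\mathbf p)=\max_{j,m}v_j^m(p_j^m)$. The ratios $N_j^m/n_0$ are bounded and the coefficients lie in $[0,b]$. Thus $v_i^m/C\le g^m\le Cv_i^m$ and $\pi_j^m\le Cp_j^mv_j^m(p_j^m)$, with $C$ depending only on the network.

If $\lambda>0$ in (2), some $q^m\ge P_i/M$, so $\lambda\le g^m(P_i/M)\le C$. Consequently, for every $m$,

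$$v_i^m(q^m)\le C\Big(1+\max_{j,l}p_j^lv_j^l(p_j^l)\Big)\le C'+\tfrac12V(\mathbf p).$$

The last inequality follows by separating the powers below $1/(2C)$ from the rest.

Hence the set $\Omega$ of feasible profiles with $V\le R$ is invariant for all large $R$. Each $v_j^m$ is decreasing and unbounded near $0$, so $\Omega$ is the feasible set cut by positive lower bounds on the powers. It is compact and convex in $\log\mathbf p$. Continuity follows because (2) passes to limits and has a unique solution. ∎

For the rest of this appendix, assume $a\ge1$ and $b\le a+2$. Then $U$ is bounded above and tends to $-\infty$ when any power tends to zero. So maximizers exist and are positive, both globally and over the powers of one user. Fix a global maximizer $\mathbf p^*$ and a set $\Omega$ containing $\mathbf p^*$ and the initial profile.

**Lemma 3:**

(i) There are $\delta,\kappa>0$ such that, for $\mathbf p\in\Omega$ with $\|\mathbf d_i(\mathbf p)\|\le\delta$,
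$$U(T_i\mathbf p)-U(\mathbf p)\ge\lambda_i(\mathbf p)s_i(\mathbf p)+\kappa\|\mathbf d_i(\mathbf p)\|^2 .$$

(ii) If $b\le a+1$, then $U(T_i\mathbf p)>U(\mathbf p)$ whenever $T_i\mathbf p\ne\mathbf p$.

*Proof:* By (2),

$$U(T_i\mathbf p)-U(\mathbf p)=\lambda s_i+\sum_m\int_{p^m}^{q^m}\big(g^m(t)-c^m(t)-\lambda\big)\,dt .$$

Consider one channel, and put $\beta=\sigma(b-2)_+<a$ and $d=\log(q/p)$. If $q\ge p$, then (1) and (2) bound the integrand below by $g(q)[(q/t)^a-(t/p)^\beta]$. If $q<p$, they bound it above by the same expression. In both cases the oriented integral is at least $p\,g(q)H(d)$, where

$$H(d)=\int_0^d\big[e^{a(d-x)+x}-e^{(1+\beta)x}\big]dx=\int_0^d\big[e^{d+(a-1)x}-e^{(1+\beta)x}\big]dx .$$

The second form comes from substituting $d-x$ for $x$ in the first term.

Now $H(d)=(a-\beta)d^2/2+O(|d|^3)$, and $p\,g(q)$ is bounded away from zero on $\Omega$. This proves (i).

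If $b\le a+1$, then $\beta\le a-1$. The two exponents in the second form differ by $(d-x)+(a-1-\beta)x$, which has the sign of $d$ for $x$ strictly between $0$ and $d$. Thus $H(d)>0$ for all $d\ne0$, proving (ii). ∎

**Lemma 4:** There are $\theta,C>0$ with the following properties. If $\mathbf p,\mathbf p'\in\Omega$ differ only in the powers of users $i$ with $T_i\mathbf p=\mathbf p$, then

$$U(\mathbf p')\le U(\mathbf p)-\theta\|\log\mathbf p'-\log\mathbf p\|^2.\tag{3}$$

Moreover, for every $\mathbf p\in\Omega$,

$$U(\mathbf p^*)-U(\mathbf p)\le\sum_i\big(\lambda_i(\mathbf p)s_i(\mathbf p)+C\|\mathbf d_i(\mathbf p)\|^2\big).\tag{4}$$

*Proof:* Fix $\mathbf p\in\Omega$ and regard $\mathcal L(\mathbf p')=U(\mathbf p')+\sum_i\lambda_i(\mathbf p)s_i(\mathbf p')$ as a function of $\log\mathbf p'$.

On one channel, let $w_i=h_{ij}p_i'/N_j$ for $i\ne j$, and $w_j=0$. By Cauchy-Schwarz,

$$\nabla^2\log N_j=\operatorname{diag}(\mathbf w)-\mathbf w\mathbf w^T\succeq(n_0/N_j)\operatorname{diag}(\mathbf w).$$

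Since $a\ge1$, $u_j$ is a concave function of $\log\gamma_j$, with derivative $N_j\pi_j$. It follows that

$$-\nabla^2\mathcal L(\mathbf p')\succeq C^{-1}\operatorname{diag}\big(c_i^m(\mathbf p')+\lambda_i(\mathbf p)\big)\quad\text{on }\Omega .$$

All prices lie between positive constants on $\Omega$, so $c_i^m(\mathbf p')\ge c_i^m(\mathbf p)/C$. Also $c_i^m(\mathbf p)+\lambda_i(\mathbf p)=g^m(q^m)\ge1/C$. Hence, for some $\theta>0$ independent of $\mathbf p$, and with $\mathbf y=\log\mathbf p'-\log\mathbf p$,

$$\mathcal L(\mathbf p')\le\mathcal L(\mathbf p)+\nabla\mathcal L(\mathbf p)\cdot\mathbf y-\theta\|\mathbf y\|^2 .$$

By (2), the entries of $\nabla\mathcal L(\mathbf p)$ for user $i$ are $p^m(g^m(p^m)-g^m(q^m))$. They are at most $C\|\mathbf d_i\|$ in absolute value.

If $T_i\mathbf p=\mathbf p$, these entries vanish and $\lambda_is_i(\mathbf p)=0\le\lambda_is_i(\mathbf p')$. This gives (3). For (4), use

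$$U(\mathbf p^*)\le\mathcal L(\mathbf p^*)\le\mathcal L(\mathbf p)+\|\nabla\mathcal L(\mathbf p)\|^2/(4\theta).\qquad∎$$

Since $\Omega$ can be chosen to contain any given positive profile, (3) shows that $\mathbf p^*$ is the only maximizer and the only positive KKT point.

*Proof of Lemma 1:* For $M=1$, (1) makes the update a contraction in $\log p_i$, in the spirit of two-sided scalability [11]. For general $M$ the multiplier couples the channels, and we distinguish two cases.

*Case $1\le a\le2$.* Let $(\bar p^m)$ maximize $U$ over the powers of user $i$. It is a fixed point of (2), with some multiplier $\bar\lambda$. Let $\psi(x)=x-1+e^{-x}$, which is convex with $\psi(0)=0$ and positive for $x>0$. Define

$$W(p)=\sum_m\bar p^mg^m(\bar p^m)\,\psi\big(|\log(p^m/\bar p^m)|\big).$$

We show that an update $p\mapsto q$ satisfies $W(q)\le\sigma W(p)$, which proves convergence to $\bar p$.

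On one channel, put $x=\sigma|\log(p/\bar p)|$, $y=|\log(q/\bar p)|$ and $d=y-x$. We claim that

$$a\,\bar p\,g(\bar p)\,(1-e^{-y})\,d\le(\bar p-q)(\lambda-\bar\lambda).\tag{5}$$

Rescale so that $\bar p=g(\bar p)=1$. Then $k:=c(1)=1-\bar\lambda$ lies in $[0,1]$. Since $(2-a)_+\le a$ and $(b-2)_+\le a$, (1) gives $ke^{-ax}\le c(p)\le ke^{ax}$.

If $q=e^{-y}$, then $\lambda\ge e^{ay}-ke^{ax}$. As $\lambda\ge0$, we get $\lambda\ge e^{-ax}\lambda\ge e^{ad}-k$. So $\lambda-\bar\lambda\ge e^{ad}-1\ge ad$, which gives (5).

If $q=e^y$, then $0\le\lambda\le e^{-ay}-ke^{-ax}$, and it suffices to prove $e^y(\bar\lambda-\lambda)\ge ad$.

- For $d\ge0$, we have $\lambda\le e^{ax}\lambda\le e^{-ad}-k$. Also $y\ge ad/2$, because $a\le2$. Hence $e^y(\bar\lambda-\lambda)\ge e^{ad/2}(1-e^{-ad})=2\sinh(ad/2)\ge ad$.
- For $d<0$, the bound $k\le1$ gives $\bar\lambda-\lambda\ge e^{-ax}-e^{-ay}\ge e^{-ay}ad$. Hence $e^y(\bar\lambda-\lambda)\ge e^{(1-a)y}ad\ge ad$, because $a\ge1$.

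This proves (5). By convexity, $\psi(y)-\psi(x)\le(1-e^{-y})d$ and $\psi(x)\le\sigma\psi(|\log(p/\bar p)|)$. Summing over the channels gives

$$a\big(W(q)-\sigma W(p)\big)\le(\lambda-\bar\lambda)\sum_m(\bar p^m-q^m)\le0 .$$

The last inequality holds because, if the multipliers differ, the allocation with the larger one uses the whole budget.

*Case $a>2$.* By (1), every $c^m$ is now non-decreasing. Define

$$Q(p,q)=\max\Big\{\sum_m(q^m-p^m)_+,\ \sum_m(p^m-q^m)_+\Big\}.$$

Let $p\mapsto q\mapsto r$ be consecutive updates with multipliers $\lambda$ and $\mu$, and suppose $p\ne q$.

If $\mu\ge\lambda$, consider a channel with $r>q$. There $c(q)+\mu<c(p)+\lambda$, so $q<p$, and

$$(r/q)^a\le\frac{g(q)}{g(r)}=\frac{c(p)+\lambda}{c(q)+\mu}\le(p/q)^{\sigma a}.$$

Thus $q<r<p$ on every such channel, and $\sum_m(r^m-q^m)_+<Q(p,q)$. Symmetrically, $\mu\le\lambda$ implies $\sum_m(q^m-r^m)_+<Q(p,q)$.

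If $\mu>\lambda$, then $r$ uses the whole budget, so the first of these sums equals $Q(q,r)$. If $\mu<\lambda$, then $q$ uses the whole budget, so the second does. If $\mu=\lambda$, both bounds apply. In all cases $Q(q,r)<Q(p,q)$.

The continuous function $p\mapsto Q(p,T_ip)$ therefore strictly decreases under $T_i$, except at fixed points. It converges along the orbit, so it takes the same value at an accumulation point and at the image of that point. The accumulation point is thus fixed. ∎

*Proof of Proposition 1, for every $M$:* Let $\Delta(\mathbf p)=U(\mathbf p^*)-U(\mathbf p)$. By (3),

$$\Delta(\mathbf p)\ge\theta\|\log\mathbf p-\log\mathbf p^*\|^2\quad\text{on }\Omega.\tag{6}$$

Each $\mathbf d_i$ is continuous and vanishes at $\mathbf p^*$. So for small $\eta>0$, every $\|\mathbf d_i\|$ is at most $\delta$ on the relatively open set $G=\{\mathbf p\in\Omega:\Delta(\mathbf p)<\eta\}$. By Lemma 3(i), no update from $G$ decreases $U$, and so $G$ is invariant. Combining that lemma with (4) gives a constant $C_1>1$ such that

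$$\mathbb E[\Delta(\mathbf p(t+1))\mid\text{past}]\le(1-\rho/C_1)\,\Delta(\mathbf p(t))\quad\text{when }\mathbf p(t)\in G.\tag{7}$$

Next we show that $G$ can be reached from every $\mathbf p\in\Omega$. Let $O$ be the closure of the set of profiles reachable from $\mathbf p$. It is compact and invariant under every $T_i$. Let $\hat{\mathbf p}$ maximize $U$ on $O$.

An accumulation point $\tilde{\mathbf p}$ of $(T_i^n\hat{\mathbf p})$ lies in $O$, differs from $\hat{\mathbf p}$ only in the powers of user $i$, and is fixed by $T_i$ by Lemma 1. By (3), $U(\tilde{\mathbf p})>U(\hat{\mathbf p})$ unless the two profiles coincide. Hence every $T_i$ fixes $\hat{\mathbf p}$, so $\hat{\mathbf p}=\mathbf p^*$. Some reachable profile therefore lies in $G$.

The sets of profiles from which some $n$ updates lead into $G$ are open in $\Omega$, increase with $n$, and cover $\Omega$. By compactness, one $n$ works for all profiles. The entrance time $\tau$ into $G$ thus satisfies $\Pr(\tau>kn)\le(1-\rho^n)^k$. With (7),

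$$\mathbb E\,\Delta(\mathbf p(t))\le\Pr(\tau>\lfloor t/2\rfloor)\max_\Omega\Delta+\eta(1-\rho/C_1)^{t/2}.$$

The right side decays geometrically. The powers are bounded, so (6) gives the mean-square bound. That bound is summable in $t$, which gives almost sure convergence. Finally, $\tau<\infty$ almost surely, and $U$ does not decrease after time $\tau$. ∎

*Sufficiency in Proposition 2, for every $M$:* Part (i) follows from [1] and Proposition 1. For (ii) with $b\le2$, each $c^m$ is non-increasing, so the gain in $U$ is at least the gain in the priced objective, as in [1]. If $2<b\le a+1$, then $a>1$ and Lemma 3(ii) applies. ∎

*Proof of Proposition 5:* By Lemma 3(ii), $U(\mathbf p(t))$ is non-decreasing, so it converges. Suppose $\mathbf p(t_k)\to\hat{\mathbf p}\ne\mathbf p^*$. Then $\mathcal S=\{i:T_i\hat{\mathbf p}=\hat{\mathbf p}\}$ omits some user.

Let $t_k'\ge t_k$ be the first time at which a user outside $\mathcal S$ is selected. Along a subsequence this is always the same user $j$, and $\mathbf p(t_k')\to\tilde{\mathbf p}$. The profiles $\tilde{\mathbf p}$ and $\hat{\mathbf p}$ have equal utility and agree outside $\mathcal S$, so they coincide by (3). Hence

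$$U(\mathbf p(t_k'+1))\to U(T_j\hat{\mathbf p})>U(\hat{\mathbf p})=\lim_tU(\mathbf p(t)),$$

a contradiction. ∎

## Appendix B: Counterexamples

We prove the negative statements of Proposition 2. Part (i) requires examples for $b>a+2$ and for $a<1$, $b>2$. Part (ii) requires an example for $b>\max\{2,a+1\}$.

### A. Two-User Examples

Take $n_0=h_{11}=h_{22}=h_{12}=P_2=1$, $h_{21}=0$ and $P_1=P>1$. Let $u_1'(\gamma)=w\gamma^{-\alpha}$ and $u_2'(\gamma)=\gamma^{-b}$, and start at $(1,1)$. User 2 stays at full power, and user 1 updates by

$$p\mapsto\min\big\{P,\ \big(w(1+p)^{2-b}\big)^{1/\alpha}\big\}.$$

*Non-convergence for $b>a+2$.* Choose $\alpha\in(a,b-2)$ and $w=(1+P)^{b-2}$. Then $P\mapsto1$. Since $(b-2)/\alpha>1$, also $1\mapsto P$ when $P$ is large. Only these two profiles are visited, and neither is a KKT point.

*Non-monotonicity for $b>\max\{2,a+1\}$.* Choose $\alpha=\max\{a,1\}<b-1$ and $w=2^{b-2}P^\alpha$, so that $1\mapsto P$. User 1 gains at most $2^{b-2}P^\alpha\log P$. User 2 loses $((1+P)^{b-1}-2^{b-1})/(b-1)$, which is larger when $P$ is large.

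### B. Non-convergence for $a<1$ and $b>2$

Fix $\epsilon\in(0,1)$ with $[1-\epsilon,2+\epsilon]\subseteq[a,b]$. We construct a network in which the powers of two users travel forever around a rectangle. At each stage only one of them can advance, so the update order has no effect on the outcome.

**The network.** There are two active users, X and Z, and $n$ passive users. The noise and all direct gains equal $1$. Passive users cause no interference and remain at their maximum power $1$.

For a large parameter $\Lambda$, write the powers of X and Z as $e^{\Lambda x}$ and $e^{\Lambda z}$, with constraints $x\le\bar x$ and $z\le z_n$. The nonzero cross gains are:

- $1$ from Z to X;
- $1$ from X to each passive user;
- $e^{-\Lambda(z_k-r)}$ from Z to passive user $k$, where $z_k>r$.

Below we choose these constants and three piecewise linear functions $A$, $B$ and $\ell$, all independently of $\Lambda$. The slopes of $A$ and $B$ lie in $[-\epsilon,\epsilon]$, and those of $\ell$ lie in $[-\epsilon,1+\epsilon]$.

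Let $F=A$ for X, $F=B$ for Z, and $F(y)=\ell(-y)$ for the passive users. Let $\tilde F(y)$ be the average of $F$ over $[y-1/\Lambda,y+1/\Lambda]$, and define each utility by

$$\gamma u'(\gamma)=\exp\big(\Lambda\tilde F(\Lambda^{-1}\log\gamma)\big).$$

Then $u$ is twice continuously differentiable, with coefficient $1-\tilde F'\in[1-\epsilon,2+\epsilon]$.

Put $f(\nu)=\nu-\ell(\nu)$ and $\nu_k=\max\{0,x,z-z_k+r\}$. Define the *limit responses* $x'$ and $z'$ at $(x,z)$ by

$$x'-A(x'-z_+)=\min_kf(\nu_k),\tag{8}$$

$$z'-B(z')=\min\Big\{z_+-A(x-z_+),\ \min_k\big[z_k-r+f(\nu_k)\big]\Big\}.\tag{9}$$

The left sides increase with slope at least $1-\epsilon$, so $x'$ and $z'$ are well-defined Lipschitz functions of $(x,z)$.

These equations arise by applying $-\Lambda^{-1}\log$ to the first-order condition $g=c$ and replacing each sum by its largest term. Each replacement, like the smoothing of $F$, causes an error $O(1/\Lambda)$. The true updates are therefore

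$$\min\{\bar x,\ x'+O(1/\Lambda)\}\quad\text{and}\quad\min\{z_n,\ z'+O(1/\Lambda)\},\tag{10}$$

uniformly in $(x,z)$. Since $z_k-r+\nu_k\ge z_+$, we also have

$$z_k-r+f(\nu_k)\ge z_+-\ell(\nu_k).\tag{11}$$

**Choice of parameters.** We make the choices in the following order.

1) Take $r>2/\epsilon+2/\epsilon^2$ and set
$$\ell(\nu)=2+\min\{(1+\epsilon)(\nu-r),\ \epsilon(r-\nu)\},\qquad L=f(0)=(1+\epsilon)r-2 .$$
Then $\ell\le\ell(r)=2$, $L>r$ and $\ell(L)<0$. On $[r,\infty)$, $\ell$ decreases and $f$ has slope $1+\epsilon$.

2) Set $z_1=2L/\epsilon$, $E=z_1+L$, and
$$B(z)=1+\min\{0,\epsilon z-E\},\qquad z_{k+1}=z_k-B(z_k)+2 .$$
The increments lie in $[1,E+1]$, and equal $1$ once $z_k\ge E/\epsilon$.

3) Set $x_1=L$ and $x_{j+1}=f(x_j)$. The increments are positive and grow geometrically. Let $\bar x=(x_J+x_{J+1})/2$, with $J$ so large that
$$\bar x-x_J>E/\epsilon,\qquad D:=-\ell(\bar x)>\max\{E+1,f(L)\}.$$

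4) Choose an integer $j_0$ and $\delta\in(0,1)$ with $\delta((1+\epsilon)^{j_0}-1)/\epsilon=\bar x-L$. For $x\ge r$, let
$$\phi(x):=f(x)-D-\delta=\bar x+(1+\epsilon)(x-\bar x)-\delta .$$
The orbit of $\bar x$ under $\phi$ decreases to exactly $L$ in $j_0$ steps, and $\phi(L)<0$.

5) Define
$$A_0(\xi)=\max\big\{1-D,\ \min\{\epsilon\xi,\ 0,\ \epsilon(\bar x-\xi)-E\}\big\}.$$
Then $A_0=0$ on $[0,x_J]$, $A_0(\bar x)=-E$, and $A_0(\bar x-z)\le B(z)-1$ for $z\ge0$. Define $y_0=0$ and
$$y_{j+1}-B(y_{j+1})=y_j-A_0(\bar x-y_j).$$
Since $z-B(z)$ increases with slope at most $1$, we have $y_{j+1}\ge y_j+1$. Fix $I$ with $y_I>\bar x+D/\epsilon$. Then $y_{I+1}=y_I+D$.

6) We have $y_I>E/\epsilon+E+1$ and $D>2/\epsilon+1$. By step 2), some $z_n$ lies in $(y_I+2/\epsilon,\ y_{I+1})$. This fixes $n$. Let $A$ equal $A_0$ on $[\bar x-y_I,\infty)$, equal $-D-\delta$ on $(-\infty,\bar x-z_n]$, and be linear in between. The new slope is $(1+\delta)/(z_n-y_I)<\epsilon$, and $A\le A_0\le0$.

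**The cycle.** The limit responses, truncated at the power constraints, pass through four phases. By (9), $z'<0$ whenever the right side is less than $-B(0)=E-1$.

*Phase 1: $z<0$, and either $x<0$ or $x\in\{x_1,\dots,x_J\}$.* Here every $\nu_k=x_+$. By (8), X moves from any negative value to $x_1$, and then through $x_2,\dots,x_J$. Its next response exceeds $\bar x$, because $f(x_J)=x_{J+1}>\bar x+E=\bar x-A(\bar x)$.

The right side of (9) is at most $z_1-r+L=E-r$ if $x<0$, and at most $-A(x_j)=0$ if $x=x_j$. So $z$ stays negative.

*Phase 2: $x=\bar x$, and either $z<0$ or $z\in\{y_1,\dots,y_I\}$.* Here $\nu_k\ge\bar x$, so $\ell(\nu_k)\le-D$ and $f(\nu_k)\ge\bar x+D$. Also $A(\bar x-z_+)\ge1-D$. Hence $x'>\bar x$, and X stays at its maximum.

By (11), the first term in (9) attains the minimum. So Z moves from any negative value through $y_1,\dots,y_I$. Its next response is $y_{I+1}>z_n$.

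*Phase 3: $z=z_n$ and $x=\phi^j(\bar x)$ with $0\le j\le j_0$.* Here $\nu_k\ge x\ge L$ and $\nu_n=x$. The right side of (8) is $f(x)$, so $x'=\phi(x)$. Thus X descends to $L$ and then to a negative value.

Since $A\le0$ and $\ell(\nu_k)<0$, (11) shows that the right side of (9) is at least $z_n>z_n-B(z_n)$. So $z'>z_n$, and Z stays at its maximum.

*Phase 4: $x<0$ and $z=z_k$ with $1\le k\le n$.* Here $\nu_k=r$. The right side of (8) is at most $f(r)<L$, while $-A(-z_k)\ge\min\{\epsilon z_k,D-1\}\ge2L$. So $x$ stays negative.

By (11), $\ell\le2$ and $A\le0$, the right side of (9) is at least $z_k-2$, and passive user $k$ attains this value. Hence $z'=z_{k-1}$ for $k\ge2$. For $k=1$ we get $z'<0$, because $z_1-2<E-1$. This returns the system to Phase 1.

**Finite $\Lambda$.** There are finitely many stages above. Every assertion that a response is negative, or exceeds a power constraint, holds with a positive margin that is uniform in the unspecified negative coordinates. The limit response of the advancing user does not depend on those coordinates.

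Start with $x,z<0$ and take $\Lambda$ large. By (10) and Lipschitz continuity, the advancing user follows its listed values to within $O(1/\Lambda)$ during a phase. The other active user remains negative, or exactly at its maximum, however often it updates. Each phase ends with both coordinates either negative or exactly at their maxima, so errors do not carry over to the next phase.

The true trajectory therefore stays in these stages forever, under every update order. In each stage, an update of the advancing user would change its coordinate by an amount bounded away from zero. By Lemma 2, applied with type $[1-\epsilon,2+\epsilon]$, the trajectory lies in a compact set of positive profiles on which the updates are continuous. No accumulation point is fixed by all updates, so none is a KKT point. This completes the proofs of Propositions 2 and 3. ∎
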